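\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qm}{\mathbb{Q}_m}
\DeclareMathOperator{\Var}{Var}

\title{ELSA Revisited: Asymptotic Normality through an Almost Constant Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ELSA estimator of the importance weights under label shift, due to Tian, Zhang and Zhao (2023). Their main theorem says that it is $\sqrt n$-consistent and asymptotically normal. Their argument derives a perpendicular space from $2k$ families of scores, where $k$ is the number of classes, and then applies a Taylor expansion to a root whose existence and consistency are taken for granted. We prove the theorem from one observation: ELSA is a fixed point of a map that would be constant with infinite data. A single contraction bound gives existence and uniqueness, and reduces the limit law to that of sample averages. The perpendicular space is not needed, but we also derive it, from one inner product. Two slips in the original statement are corrected.
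\end{abstract}

\section{Introduction}

\subsection{Background}

A classifier is often deployed on a population whose class frequencies differ from those in its training data. When the features within each class keep their distribution, the change is called \emph{label shift}. It can be corrected once the ratios of target to source class frequencies, the \emph{importance weights}, are known.

\citet{tzz}, henceforth TZZ, estimate these weights by a moment-matching method named Efficient Label Shift Adaptation (ELSA). They state two theorems. Their Theorem~2.1 describes the orthogonal complement of the nuisance tangent space. Their Theorem~3.2, the main result, gives the rate and limit law of ELSA. This paper gives short, self-contained proofs of both.

\subsection{Problem Settings and Notation}

We observe two independent i.i.d.\ samples: $n$ pairs $(x,y)$ from a source law $p_s$, and $m$ feature vectors $x$ from a target law $p_t$. Expectations under the two laws are $E_s$ and $E_t$, and averages over the two samples are $\Pn$ and $\Qm$. Labels lie in $\{1,\dots,k\}$, and $p_j=p_s(y=j)>0$.

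For $\omega\in\mathbb R^k$, write $\omega(y)=e_y^\top\omega$, where $e_y$ is the $y$th unit vector, and $\omega^{(-k)}=(\omega_1,\dots,\omega_{k-1})^\top$. Label shift means that $p_t(x,y)=\omega_0(y)p_s(x,y)$ for a true weight vector $\omega_0\ge0$. Hence, for every $p_t$-integrable $f$,
\begin{equation}\label{eq:shift}
E_s\{\omega_0(y)f(x)\}=E_t\{f(x)\}.
\end{equation}
In particular, $E_s\{\omega_0(y)\}=1$.

\subsection{Related Work and Existing Proofs}

For a fixed vector of features $f$, the sample version of \eqref{eq:shift} is a linear system for the weights. This is the black box shift estimator of \citet{lipton}. \citet{vaz} prove a central limit theorem for a related ratio estimator. ELSA is nonlinear because its features depend on the unknown weights.

The only earlier proofs of the two theorems that we know are those of TZZ. For the perpendicular space, they impose orthogonality to each of $2k$ families of scores and solve the resulting equations by elimination. For the limit law, they take an estimating function from this space and make the usual Z-estimator expansion. That step presumes a consistent root and leaves the convergence of the Jacobian at an intermediate point to unspecified regularity conditions. It also does not distinguish the true source class proportions from the estimated ones. Related semiparametric theory appears in \citet{chow} and \citet{lmz23,lmz25}. The last two papers use the fact that a wrong working value of the weights still gives a consistent estimator, and the last one feeds the result back in to improve it.

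Our tools are borrowed. Iterated estimators are analyzed as contractions by \citet{ds} and \citet{hl}; see also \citet{jlw}, and \citet{js} for general estimating equations. \citet{am} exploit an iteration map with vanishing Jacobian. Computing an orthogonal complement through the adjoint of a score operator is standard \citep[Section~25.5]{vdv}, and \citet{gcr} develop this approach for data fusion. Our contribution is the short argument these ideas yield for ELSA. We invoke no theorem from these works.

\subsection{Contributions and Outline}

\begin{enumerate}
\item We prove the main theorem of TZZ from \eqref{eq:shift}, the law of large numbers, the central limit theorem and the contraction principle. The proof has no tangent spaces, no expansion about a random point and no separate consistency argument. It also shows that the estimator exists and that the algorithm of TZZ converges to it.
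\item We derive the perpendicular space by treating the whole source law as one nuisance, which leaves no system of equations to solve.
\item We correct the statement of the main theorem. The rate is $O_p(n^{-1/2})$ rather than $o_p(n^{-1/2})$, and the features in the covariance formula must be centered.
\end{enumerate}

Section~\ref{sec:space} states the result on the perpendicular space, Section~\ref{sec:elsa} states the main theorem, and Section~\ref{sec:disc} discusses its scope. The two proofs, which are independent of each other, are in Appendix~\ref{app:proofs}. Appendix~\ref{app:remarks} justifies the remarks and is not used in either proof.

\section{Semiparametric Framework}\label{sec:space}

\subsection{The Pooled Model}

Let $r=1$ mark a source observation and $r=0$ a target observation, with $\Pr(r=1)=\pi\in(0,1)$. We write $E$ for expectation under this pooled law. One observation has likelihood
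\[
\{\pi p_s(x,y)\}^{r}\Big\{(1-\pi)\sum_{j=1}^k\omega_j\,p_s(x,j)\Big\}^{1-r}.
\]
The parameter of interest is $\omega^{(-k)}$, and the last weight is determined by
\begin{equation}\label{eq:last}
\omega_k=\Big(1-\sum_{j<k}p_j\omega_j\Big)\Big/p_k .
\end{equation}
The nuisances are $\pi$, the proportions $p_j$ and the unrestricted densities $p(x\mid y=j)$. In this section the classes are numbered so that $\omega_{0k}>0$. This serves only to ensure $\int p(x\mid y=k)^2/p_t(x)\,dx<\infty$, which makes the nuisance scores square integrable and $E(h\mid y=k)$ finite for $h\in L^2(p_t)$.

\subsection{The Perpendicular Space}

Let $\Lambda^\perp$ consist of the mean-zero, square-integrable, $\mathbb R^{k-1}$-valued functions of one observation whose coordinates are orthogonal to all nuisance scores. For a function $h(x)$, put $c_h=E(h\mid y=k)$ and
\begin{equation}\label{eq:g}
g_\omega[h]=\frac r\pi\big\{c_h+\omega(y)(h-c_h)\big\}-\frac{1-r}{1-\pi}\,h .
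\end{equation}
This is the expression in equation~(6) of TZZ with its terms regrouped.

\begin{theorem}[Theorem~2.1 of TZZ]\label{th:perp}
$\Lambda^\perp=\big\{g_{\omega_0}[h]:\ h\in L^2(p_t)^{k-1},\ E_t(h)=0\big\}$.
\end{theorem}

\begin{remark}
By \eqref{eq:last}, the weight $\omega_k$ moves with the nuisances. Replacing $h$ by $h-c_h$ gives $\omega_k$ the coefficient zero in $E_s\{\omega(y)h\}$, so that this movement can be ignored. Both proofs use this device.
\end{remark}

\section{ELSA as a Fixed Point}\label{sec:elsa}

\subsection{The Estimator}

Let $\eta(x)$ be a probability vector on the $k$ classes, depending measurably on $x$. It may be the true posterior, $\eta_j(x)=p_s(y=j\mid x)$, or the output of any fixed classifier, calibrated or not. The ELSA features are
\[
h_\omega(x)=\frac{\big(\eta_j(x)-\eta_k(x)\big)_{j<k}}{D_\omega(x)},\qquad
D_\omega(x)=\sum_{j=1}^k d(\omega_j)\,\eta_j(x),\qquad
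d(t)=\frac{t^2}{\pi}+\frac{t}{1-\pi}.
\]
The estimator $\widehat\omega$ solves
\begin{equation}\label{eq:elsa}
\Pn\{\omega(y)h_\omega(x)\}=\Qm\{h_\omega(x)\},\qquad \Pn\{\omega(y)\}=1 .
\end{equation}
Eliminating $\omega_k$ with the second equation gives equation~(12) of TZZ.

To compute it, their Remark~3.1 freezes the features at the current value $\omega$ and solves the linear system
\begin{equation}\label{eq:frozen}
\Pn\{w(y)h_\omega(x)\}=\Qm\{h_\omega(x)\},\qquad \Pn\{w(y)\}=1
\end{equation}
for the next value $w=T_n(\omega)$. Thus ELSA is a fixed point of $T_n$. By \eqref{eq:shift}, the population version of \eqref{eq:frozen} is solved by $w=\omega_0$ \emph{whatever the value of $\omega$}. So $T_n$ is almost constant, and its fixed point is almost $T_n(\omega_0)$, the solution of a linear system. The proof makes this precise.

\subsection{Theoretical Results}

Throughout, the features must be defined near $\omega_0$. That is, for some $\delta>0$,
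\begin{equation}\label{eq:D}
D_{\omega_0}(x)\ge\delta\quad\text{for $p_s$-almost every }x .
\end{equation}
This is automatic when every class occurs in the target. Otherwise it is implicit in the assumptions of TZZ (Remark~\ref{rem:D}). With $\omega_k$ given by \eqref{eq:last}, define
\[
g_p=g_\omega[h_\omega-E_t(h_\omega)],\qquad
J=E\Big\{\frac{\partial g_p}{\partial\omega^{(-k)\top}}\Big\}\Big|_{\omega_0},\qquad
V=E(g_pg_p^\top)\big|_{\omega_0}.
\]

\begin{theorem}[Theorem~3.2 of TZZ, corrected]\label{th:main}
Suppose that $J$ is nonsingular and $n/(n+m)\to\pi\in(0,1)$, and let $U=J^{-1}$. There is a fixed closed ball $K$ centered at $\omega_0$ such that, almost surely for all large $n$, equation \eqref{eq:elsa} has exactly one solution $\widehat\omega$ in $K$, and the iterates of $T_n$ converge to it from any point of $K$. Moreover:
\begin{enumerate}
\item ($\sqrt n$-consistency) $\widehat\omega=\omega_0+O_p(n^{-1/2})$.
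\item (Asymptotic normality) $\sqrt n\big(\widehat\omega^{(-k)}-\omega_0^{(-k)}\big)\xrightarrow{d}\mathcal N\big(0,\pi UVU^\top\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The corrections]\label{rem:fix}
TZZ print $o_p(n^{-1/2})$ in part~1, which is incompatible with a nondegenerate limit in part~2. Their Theorem~3.2 also writes $g_p$ with $h_\omega$ in place of $h_\omega-E_t(h_\omega)$, although their Section~2.2 introduces this centering. Centering changes neither the estimator nor $J$, but it does change $V$. Appendix~\ref{app:example} shows that both corrections are necessary.
\end{remark}

\begin{remark}[Regularity]\label{rem:D}
If \eqref{eq:D} fails, then $h_\omega$ involves division by zero in every neighborhood of $\omega_0$ (Appendix~\ref{app:D}). The standard Z-estimator conditions to which TZZ appeal require an estimating function defined on such a neighborhood, so they imply \eqref{eq:D}. We use no other regularity condition.
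\end{remark}

\begin{remark}[Choice of root]\label{rem:K}
Since $K$ is fixed, every consistent sequence of roots equals $\widehat\omega$ with probability tending to one. If $\eta$ is the true posterior and all weights are positive, $K$ may be replaced by \emph{any} compact convex subset of $(0,\infty)^k$ with $\omega_0$ in its interior (Appendix~\ref{app:K}).
\end{remark}

\begin{remark}[Fitted classifiers]\label{rem:fit}
TZZ compute with a fitted posterior and state $U$ and $V$ with the true one, and their proof treats the two as equal. This is harmless if the fitted classifier $\widehat\eta_n$ is independent of both samples, satisfies \eqref{eq:D}, and has $E_s\|\widehat\eta_n-\eta\|\to0$ in probability, at any rate. The root then exists and is unique in $K$ with probability tending to one, and parts~1 and~2 hold unchanged (Appendix~\ref{app:fit}).
\end{remark}

\section{Discussion}\label{sec:disc}

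The dependence of the features on the weights has no first-order effect on ELSA, because \eqref{eq:shift} holds for all features at once. The proof uses the formula for $h_\omega$ only to bound it and its first two derivatives. It therefore applies to any moment-matching estimator with such bounds and a nonsingular $J$. We make no claim about roots outside $K$, or about a classifier trained on the same source sample that enters \eqref{eq:elsa}. The experiments of TZZ hold that sample out from training.

\begin{thebibliography}{99}

\bibitem[Aguirregabiria and Mira(2002)]{am}
Aguirregabiria, V. and Mira, P. Swapping the nested fixed point algorithm: a class of estimators for discrete Markov decision models. \emph{Econometrica}, 70:1519--1543, 2002.

\bibitem[Chow(2022)]{chow}
Chow, B. A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274, 2022.

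\bibitem[Dominitz and Sherman(2005)]{ds}
Dominitz, J. and Sherman, R.~P. Some convergence theory for iterative estimation procedures with an application to semiparametric estimation. \emph{Econometric Theory}, 21:838--863, 2005.

\bibitem[Graham et~al.(2024)]{gcr}
Graham, E., Carone, M., and Rotnitzky, A. Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973, 2024.

\bibitem[Hansen and Lee(2021)]{hl}
Hansen, B.~E. and Lee, S. Inference for iterated GMM under misspecification. \emph{Econometrica}, 89:1419--1447, 2021.

\bibitem[Jacod and S{\o}rensen(2017)]{js}
Jacod, J. and S{\o}rensen, M. A review of asymptotic theory of estimating functions. arXiv:1711.10900, 2017.

\bibitem[Jiang et~al.(2007)]{jlw}
Jiang, J., Luan, Y., and Wang, Y.-G. Iterative estimating equations: linear convergence and asymptotic properties. arXiv:0712.0901, 2007.

\bibitem[Lee et~al.(2023)]{lmz23}
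Lee, S., Ma, Y., and Zhao, J. Doubly flexible estimation under label shift. arXiv:2307.04250, 2023.

\bibitem[Lee et~al.(2025)]{lmz25}
Lee, S., Ma, Y., and Zhao, J. Efficient inference under label shift in unsupervised domain adaptation. arXiv:2508.17780, 2025.

\bibitem[Lipton et~al.(2018)]{lipton}
Lipton, Z.~C., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. In \emph{ICML}, 2018. arXiv:1802.03916.

\bibitem[Tian et~al.(2023)]{tzz}
Tian, Q., Zhang, X., and Zhao, J. ELSA: Efficient label shift adaptation through the lens of semiparametric models. In \emph{ICML}, 2023. arXiv:2305.19123.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Vaz et~al.(2018)]{vaz}
Vaz, A.~F., Izbicki, R., and Stern, R.~B. Quantification under prior probability shift: the ratio estimator and its extensions. arXiv:1807.03929, 2018.

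\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:perp}}

\begin{proof}
It suffices to treat one coordinate. Write a square-integrable function of one observation as
\[
\phi=\frac r\pi\,a(x,y)-\frac{1-r}{1-\pi}\,h(x).
\]
The constant $1$ and the score for $\pi$ span the same space as $r$ and $1-r$. So $\phi$ is orthogonal to both exactly when $E_s(a)=E_t(h)=0$, which we now assume.

The other nuisances together form the unrestricted law $p_s(x,y)$. As usual, its tangent space is generated by the paths $(1+\epsilon u)p_s$ with $u(x,y)$ bounded and $E_s(u)=0$. Along such a path $\omega_k$ is the only weight that changes, say with derivative $\gamma$. The score is therefore
\[
S=ru+(1-r)\frac{\dot p_t(x)}{p_t(x)},\qquad
\dot p_t(x)=\sum_y\{\omega_0(y)u(x,y)+\gamma\,\I(y=k)\}\,p_s(x,y).
\]
Since $\int\dot p_t\,dx=0$ and $E(h-c_h\mid y=k)=0$,
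\[
E(\phi S)=E_s(au)-\int(h-c_h)\,\dot p_t\,dx=E_s\big[u\,\{a-\omega_0(y)(h-c_h)\}\big].
\]
This vanishes for all $u$ exactly when the term in braces is constant. By \eqref{eq:shift}, its mean is $c_h$. So the condition is $a=c_h+\omega_0(y)(h-c_h)$, that is, $\phi=g_{\omega_0}[h]$. Every mean-zero $h\in L^2(p_t)$ occurs, because this $a$ is then centered and square integrable, again by \eqref{eq:shift}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Put $h=h_{\omega_0}$ and $c=E(h\mid y=k)$, and define
\[
F_\omega=\begin{pmatrix}h_\omega-c\\1\end{pmatrix},\qquad
M_n(\omega)=\Pn(F_\omega e_y^\top),\qquad
Z_n(\omega)=\Pn\{\omega_0(y)F_\omega\}-\Qm(F_\omega).
\]
Let $M(\omega)=E_s(F_\omega e_y^\top)$. System \eqref{eq:frozen} is equivalent to $\Pn\{w(y)F_\omega\}=\Qm(F_\omega)$. So, whenever $M_n(\omega)$ is invertible,
\begin{equation}\label{eq:T}
T_n(\omega)=\omega_0-M_n(\omega)^{-1}Z_n(\omega).
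\end{equation}

\emph{Step 1: $M$ is invertible near $\omega_0$.}
The expression $g_{\omega_0}[f]$ is linear in $f$ and has mean zero for every bounded $f$, by \eqref{eq:shift}. Hence only the explicit factor $\omega(y)$ in \eqref{eq:g} contributes to $J$. The weight $\omega_k$ contributes nothing, because $E_s\{(h-c)\I(y=k)\}=0$. Thus the $j$th column of $J$ is $E_s\{(h-c)\I(y=j)\}$, and
\[
M(\omega_0)=\begin{pmatrix}J&0\\ *&p_k\end{pmatrix},\qquad
M(\omega_0)^{-1}=\begin{pmatrix}U&0\\ *&1/p_k\end{pmatrix}.
\]
Choose a closed ball $K$ about $\omega_0$ on which $|d(\omega_j)-d(\omega_{0j})|\le\delta/2$ for all $j$. There $D_\omega\ge\delta/2$, so $F_\omega$ and its first two derivatives in $\omega$ are bounded uniformly in $x$. In particular $M$ is continuous, and we shrink $K$ so that $M$ is invertible on it.

\emph{Step 2: $T_n$ is almost constant.}
Write $\partial_j=\partial/\partial\omega_j$, with all $k$ coordinates now free. By \eqref{eq:shift}, applied to $F_\omega$ and $\partial_jF_\omega$, both $Z_n(\omega)$ and $\partial_jZ_n(\omega)$ have mean zero for every $\omega\in K$. The strong law gives, almost surely,
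\[
M_n\to M,\qquad Z_n\to0,\qquad \partial_jZ_n\to0
\]
on a countable dense subset of $K$. The convergence is uniform on $K$, since these functions share a Lipschitz constant. So $M_n^{-1}$ eventually exists and is uniformly bounded, as is its derivative $-M_n^{-1}(\partial_jM_n)M_n^{-1}$. By \eqref{eq:T}, $T_n\to\omega_0$ and $\partial_jT_n\to0$ uniformly on $K$.

Hence $T_n$ eventually maps the convex set $K$ into itself, with Lipschitz constant $L_n\to0$. By the contraction principle it has exactly one fixed point $\widehat\omega$ in $K$, and its iterates converge to that point. Put $\widetilde\omega=T_n(\omega_0)$. Then $\|\widehat\omega-\widetilde\omega\|\le L_n\|\widehat\omega-\omega_0\|$, and the triangle inequality gives
\begin{equation}\label{eq:close}
\|\widehat\omega-\widetilde\omega\|\le\frac{L_n}{1-L_n}\,\|\widetilde\omega-\omega_0\| .
\end{equation}

\emph{Step 3: the limit.}
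The vector $Z_n(\omega_0)$ is a difference of two independent averages with the same mean, and $n/m\to\pi/(1-\pi)$. So $\sqrt n\,Z_n(\omega_0)$ has a centered normal limit, whose first $k-1$ coordinates have covariance
\[
\Var_s\{\omega_0(y)(h-c)\}+\frac{\pi}{1-\pi}\Var_t(h-c).
\]
This equals $\pi V$. Indeed, with $\beta=E_t(h-c)=E_s\{\omega_0(y)(h-c)\}$, we have at $\omega_0$
\[
g_p=\frac r\pi\{\omega_0(y)(h-c)-\beta\}-\frac{1-r}{1-\pi}\{h-c-\beta\}.
\]
By \eqref{eq:T} and \eqref{eq:close},
\[
\sqrt n(\widehat\omega-\omega_0)=-M(\omega_0)^{-1}\sqrt n\,Z_n(\omega_0)+o_p(1).
\]
This proves part~1. It also proves part~2, since the first $k-1$ rows of $M(\omega_0)^{-1}$ are $(U\ \ 0)$.
\end{proof}

\section{Details for the Remarks}\label{app:remarks}

\subsection{An Example for Remark~\ref{rem:fix}}\label{app:example}

Take $k=2$, $x=y$, $\eta(x)=e_x$, $m=n$, $p_1=1/2$ and $\omega_0=(1/2,3/2)$. Then $\widehat\omega_1$ is the ratio of the target and source sample frequencies of class~1, whose means are $1/4$ and $1/2$. The delta method gives $\sqrt n(\widehat\omega_1-1/2)\xrightarrow{d}\mathcal N(0,1)$, so the error is not $o_p(n^{-1/2})$.

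Here $h_{\omega_0}$ equals $2/3$ on class~1 and $-2/15$ on class~2, and $J=2/5$. With centering, $\pi V=4/25$, so $\pi U^2V=1$ as required. Without centering, $\pi V=38/225$, which gives the wrong value $19/18$.

\subsection{Details for Remark~\ref{rem:D}}\label{app:D}

Let $A=\{j:\omega_{0j}=0\}$. If \eqref{eq:D} fails, then for every $\epsilon>0$ the event $\sum_{j\in A}\eta_j(x)>1-\epsilon$ has positive source probability. Take any $\omega$ near $\omega_0$ that satisfies \eqref{eq:last} and has small negative entries on $A$. Then $d(\omega_j)<0$ for $j\in A$, so $D_\omega(x)<0\le D_{\omega_0}(x)$ with positive probability. For each such $x$, the denominator vanishes somewhere on the segment from $\omega_0$ to $\omega$.

\subsection{Details for Remark~\ref{rem:K}}\label{app:K}

Steps~2 and~3 work on any compact convex neighborhood of $\omega_0$ on which $D_\omega$ is bounded away from zero and $M$ is invertible. The first property is clear on compact subsets of $(0,\infty)^k$. For the second, fix $\omega\in(0,\infty)^k$. The identities
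\[
1=\sum_{j<k}d(\omega_j)h_{\omega,j}+\Big\{\sum_{j\le k}d(\omega_j)\Big\}\frac{\eta_k}{D_\omega},
\qquad
\frac{\eta_j}{D_\omega}=h_{\omega,j}+\frac{\eta_k}{D_\omega}\quad(j<k)
\]
show that every $\eta_j/D_\omega$ is a linear combination of the coordinates of $F_\omega$. For the true posterior, $M(\omega)v=E_s(F_\omega\,\eta^\top v)$. So $M(\omega)v=0$ implies $E_s\{(\eta^\top v)^2/D_\omega\}=0$, and hence $\eta^\top v=0$ almost surely. Then $M(\omega_0)v=0$, and $v=0$ by Step~1.

\subsection{Details for Remark~\ref{rem:fit}}\label{app:fit}

Keep $c$ and $K$ as in the proof, condition on $\widehat\eta_n$, and put $\epsilon_n=E_s\|\widehat\eta_n-\eta\|$. Replacing $\eta$ by $\widehat\eta_n$ changes $F_\omega(x)$ and $\partial_jF_\omega(x)$ by at most a constant times $\|\widehat\eta_n(x)-\eta(x)\|$, uniformly on $K$. By Markov's inequality and \eqref{eq:shift}, both sample averages of this bound are $o_p(1)$. So the uniform limits in Step~2 hold in probability. The change in $Z_n(\omega_0)$ has conditional mean zero, by \eqref{eq:shift}, and conditional variance $O(\epsilon_n/n)$. It is therefore $o_p(n^{-1/2})$, and Step~3 is unaffected.

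\end{document}
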